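\documentclass[10pt]{article}
\usepackage{latexsym,amssymb,amsfonts,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{\bf Classification of Finite-Step Replica Symmetry Breaking
in a Gaussian Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We add an independent Gaussian field of variance $x_N$ per site, with
$Nx_N\to\infty$, to an arbitrary Hamiltonian of $N$ Ising spins, and we
describe all the limiting overlap laws in which the overlap takes finitely
many values. First, we prove that the pure states are then non-negative
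combinations of boundedly many orthogonal modes. Second, we find the law
of their weights. Each weight is a product of powers of Poisson points, one
for each mode, times an exchangeable amplitude independent of the points.
Up to a rescaling of the overlaps, every such law occurs. The family
contains the finite Ruelle cascades, and also laws that violate even the
triangle inequality implied by ultrametricity. We use no further
perturbation, no average over parameters and no Ghirlanda-Guerra
identities. The same description holds for the finite-step limits of any
Gaussian spin glass with constant, diverging variance. As a consequence, we
classify the overlap structures with finitely many overlap values that are
stochastically stable under a single linear cavity field.
\end{abstract}

\section{Introduction}

A very weak random field can reorganize the states of a spin glass.
Agostini, Barra and De Sanctis \cite{abd} studied this effect in the
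Sherrington-Kirkpatrick (SK) model. They showed that a Gaussian field of
variance of order $1/N$, which acts as a cavity field, makes the average
overlap positive at low temperature. Their point was that the field alone
does this, without the Ghirlanda-Guerra identities \cite{gg} behind
Talagrand's positivity principle \cite{tala}. Here we ask for everything
that the field alone imposes. Which joint laws of the overlaps are
possible, if nothing is known about the rest of the Hamiltonian?

With more hypotheses the answer is a Ruelle cascade \cite{ruelle}.
Aizenman, Sims and Starr \cite{ass} proposed to characterize these cascades
by invariance under cavity fields, that is, by stochastic stability
\cite{aico}. Ruzmaikina and Aizenman \cite{ra} treated uncorrelated
states. Arguin and Aizenman \cite{aa} treated indecomposable structures
with finitely many overlap values, assuming stability under infinitely many
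fields whose covariances are powers of the overlap. Panchenko \cite{pan}
derived ultrametricity from the Ghirlanda-Guerra identities for all powers.
Recently Aronow and Lopatto \cite{al} identified the cascade in the
unperturbed mixed even $p$-spin models, using the Parisi formula.

A physical field supplies only the first power of the overlap, and for this
case much less is available. Arguin and Chatterjee \cite{ac} raised the
problem of characterizing the stable structures. They showed that one field
does not imply ultrametricity, and that the states reduce to one point or
span an infinite dimensional space. Franz, Parisi and Ricci-Tersenghi
\cite[Appendix I]{fpr} showed that in a Gaussian field the overlap cannot
fluctuate through its sign only.

We solve the problem when the overlap takes finitely many values, the
regime of finite-step replica symmetry breaking. Under this assumption we
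obtain
\begin{enumerate}
\item the geometry of the pure states (Theorem \ref{modes});
\item the law of their weights, which we call a Poisson cascade
(Theorem \ref{main});
\item the resulting description of the limits of finite systems, with its
converse (Theorem \ref{finite});
\item the classification of the stochastically stable structures
(Theorem \ref{stable}).
\end{enumerate}
Continuous overlap distributions, such as that of the SK model at low
temperature, are not covered.

Our method is to split the field into many independent pieces and to read
them as the past of the Gibbs measure. The average field felt in the past
by a state is its velocity, a notion we take from \cite{aa}. We sort the
weak limits of the states by their norm, as Chevalier and Hrushovski
\cite{ch} do in model theory. A maximum principle for the velocities then
produces orthogonal modes. The coefficients turn out to be non-negative, so
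the partition function is monotone in the energy of each mode, and Harris'
inequality leads to the Poisson law.

Section \ref{def} contains the definitions. The geometry is treated in
section \ref{geo} and the weights in section \ref{law}. Section \ref{cons}
draws the consequences, and section \ref{final} lists what remains open.

\section{Model, notations, previous results}\label{def}

Let $H_N$ be any Hamiltonian, random or not, on a finite set $\Sigma_N$.
We consider the Gibbs measure proportional to
\begin{equation}\label{model}
\exp\big(-\beta H_N(\sigma)+K_N(\sigma)\big),\qquad
\E K_N(\sigma)K_N(\sigma')=t_N\,q(\sigma,\sigma').
\end{equation}
Here $K_N$ is centered Gaussian and independent of $H_N$, the overlap
satisfies $q(\sigma,\sigma)=1$, and $t_N\to\infty$. The main example is
$\Sigma_N=\{-1,+1\}^N$ with
\begin{equation}\label{field}
K_N(\sigma)=\sqrt{x_N}\sum_{i=1}^N J_i\sigma_i,\qquad
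q(\sigma,\sigma')=\frac1N\sum_{i=1}^N\sigma_i\sigma_i',\qquad t_N=Nx_N,
\end{equation}
where the $J_i$ are independent standard Gaussians. Another is the Gaussian
Edwards-Anderson model at any fixed $\beta>0$, with $H_N=0$ and $q$ the
link overlap.

An \emph{overlap structure} is a random probability measure $G$ on the unit
ball of $\ell^2$. Its overlaps are $q_{ll'}=a^l\cdot a^{l'}$, $l\ne l'$,
where $a^1,a^2,\dots$ are independent samples from $G$. Equality and
convergence of structures mean equality and convergence in law of these
arrays. We write $\langle\cdot\rangle$ for the average over both $G$ and
the samples. The measure (\ref{model}) defines a structure $G_N$, once the
configurations are represented by unit vectors with scalar products $q$.

Let $\eta$ be a centered Gaussian process with
$\E\eta(a)\eta(b)=a\cdot b$, independent of $G$. The \emph{cavity map} is
$$
\Phi_tG(da)\propto\exp\big(\sqrt t\,\eta(a)-t|a|^2/2\big)\,G(da).
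$$
Clearly $\Phi_s\Phi_t=\Phi_{s+t}$. Adding a field with $x=y^2/N$, as in
\cite{abd}, amounts to applying $\Phi_{y^2}$.

\begin{definition}
An overlap structure $G$ is called
\begin{itemize}
\item {\bf finite-step} if $q_{12}$ takes finitely many values;
\item {\bf stable} if $\Phi_tG=G$ for some $t>0$;
\item {\bf ancient} if for some $t>0$ there are structures $G^{(k)}$,
$k\ge0$, with $G^{(0)}=G$ and $\Phi_tG^{(k+1)}=G^{(k)}$.
\end{itemize}
\end{definition}

\subsection{Some useful results}

We use de Finetti's theorem, the coloring, displacement and Mecke theorems
for Poisson processes \cite{lp}, and Harris' inequality. The latter says
that an increasing and a decreasing function of independent variables are
non-positively correlated. We also need the following facts
\cite[Theorems 1.2, 1.4 and Proposition 1.3]{ac}, the first of which rests
on the Dovbysh-Sudakov representation.

\begin{proposition}\label{known}
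The space of overlap structures is compact and metrizable. The law of the
overlaps determines that of $G$ up to isometry. Each $\Phi_t$ is
continuous.
\end{proposition}

\begin{corollary}\label{limits}
Every limit point of $G_N$ is ancient.
\end{corollary}
{\bf Proof} Let $G_N^{(k)}$ be defined with $t_N-k$ in place of $t_N$.
Then $\Phi_1G_N^{(k+1)}=G_N^{(k)}$. Pass to a further subsequence along
which these structures converge for every $k$. $\Box$

\subsection{Poisson cascades}

In a Ruelle cascade each node has one parent. We need nodes that hang from
any finite set of earlier nodes. Recursively, a \emph{node} is a pair
$n=(S,j)$, where $j\in\{1,2,\dots\}$ and $S$ is a finite closed set of
nodes already built. A set $S$ is \emph{closed} if $(S',j')\in S$ implies
$S'\subset S$. The construction starts from $S=\emptyset$ and yields a
countable set $\I$.

The nodes with a given $S$ form the \emph{family} $S$. A \emph{relabeling}
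is a bijection $\rho$ of $\I$ of the form $\rho(S,j)=(\rho S,\rho_S(j))$,
where the $\rho_S$ are arbitrary permutations. For each family, let
$\Gamma_{(S,1)}<\Gamma_{(S,2)}<\cdots$ be the points of an independent
unit rate Poisson process on $(0,\infty)$.

Fix an integer $r$ and a finite set $A\subset[0,\infty)$ containing $0$.
Let $\mathcal A$ be the countable set of all $c\in A^{\I}$ whose support is
closed and has at most $r$ nodes. Let $e_0$ and $e_n$, $n\in\I$, be
orthonormal.

\begin{definition}\label{cascade}
Let $\Theta=(q_0,v,M)$ consist of a random $q_0\ge0$ with finitely many
values, random velocities $v_n\in(0,\infty)$, $n\in\I$, and random
amplitudes $M(c)\in[0,\infty)$, $c\in\mathcal A$, which vanish when
$q_0+|c|^2>1$. Suppose that $\Theta$ is independent of $\Gamma$ and
exchangeable, meaning that its law is invariant under relabelings. Give to
the vector $\sqrt{q_0}\,e_0+\sum_nc_ne_n$ the weight
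\begin{equation}\label{weights}
w(c)=M(c)\prod_n\Gamma_n^{-c_n/v_n}.
\end{equation}
If $0<\sum_cw(c)<\infty$ almost surely, the normalized measure is a
{\bf Poisson cascade}. It is {\bf balanced} if almost surely
$$
\psi(c)=\sum_nc_n(c_n-v_n)
$$
has the same value for all $c$ with $M(c)>0$.
\end{definition}

A Poisson cascade is finite-step. If $M$ is the indicator of the chains of
length $r$ with prescribed coefficients, and $v_n/c_n\in(0,1)$ is a strictly
increasing function of the depth, we recover a Ruelle cascade.

For a different example take $q_0=0$ and $v_n\equiv v<1/\sqrt5$. Let $M$ be
the indicator of the vectors $(2e_i+e_j)/\sqrt5$, with $i\ne j$ in the
family $\emptyset$. This cascade is balanced. The three states with
$(i,j)=(1,2),(2,1),(1,3)$ have overlaps
$$
q_{12}=q_{13}=4/5,\qquad q_{23}=2/5.
$$
They violate the inequality $q_{12}+q_{13}\le1+q_{23}$, which holds for
every ultrametric overlap array and every average of such arrays. One can
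also multiply $M$ by any bounded positive function of i.i.d.\ marks carried
by $i$, $j$ and $\{i,j\}$.

\begin{proposition}\label{evolve}
The map $\Phi_t$ sends a Poisson cascade to the one with amplitudes
$M(c)e^{-t\psi(c)/2}$. This identity in law remains true if each state
carries $\psi$ as a mark. In particular every Poisson cascade is ancient,
and a balanced one is fixed by every $\Phi_t$.
\end{proposition}
{\bf Proof} Put $\xi_n=\sqrt t\,\eta(e_n)$,
$D_n=\exp(v_n\xi_n-tv_n^2/2)$ and $\Gamma'_n=\Gamma_n/D_n$. Up to a common
factor, the new weight of $c$ is
$$
M(c)e^{-t\psi(c)/2}\prod_n(\Gamma'_n)^{-c_n/v_n}.
$$
The velocities in one family are conditionally i.i.d.\ by de Finetti's
theorem, and $\E[D_n|\Theta]=1$. By the displacement theorem, the points
$\Gamma'_n$ of a family form again a unit rate Poisson process. Let $\rho$
be the relabeling that sorts them in every family. We show that
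$(\Gamma'\circ\rho,\Theta\circ\rho)$ has the law of $(\Gamma,\Theta)$.

Let $C$ be a finite closed set that meets each family in an initial
segment, and let $f\ge0$. We sum over the possible values of $\rho|_C$,
each of which extends to a deterministic relabeling. Exchangeability and
the Mecke formula, applied to one family after another, give
$$
\E f\big(\Gamma'\circ\rho|_C,\Theta\circ\rho|_C\big)
=\int_{(0,\infty)^C}\E\big[f(\gamma',\Theta|_C)\,1_O1_V\big]\,d\gamma,
\qquad\gamma'_n=\gamma_n/D_n.
$$
Here $O$ is the event that $\gamma'$ increases within each family that
meets $C$. To define $V$, place the other nodes of these families at the
points of fresh Poisson processes and displace them in the same way. Then
$V$ is the event that in each family they all land above the nodes of $C$.

The velocities of those other nodes can be permuted separately in each
family without changing their joint law with $\Theta|_C$. By de Finetti's
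theorem again, given $\Theta|_C$ and $\xi|_C$, those nodes land on
independent unit rate Poisson processes. So $V$ has conditional probability
$\prod_S\exp(-\max_j\gamma'_{(S,j)})$, over the families that meet $C$. Now
change variables from $\gamma$ to $\gamma'$. The Jacobian
$\prod_{n\in C}D_n$ has mean one given $\Theta$, and what remains is
$\E f(\Gamma|_C,\Theta|_C)$.

Finally $\psi\le1$ where $M>0$. Hence the amplitudes $Me^{k\psi/2}$ define
cascades $G^{(k)}$, and $\Phi_1G^{(k+1)}=G^{(k)}$. $\Box$

\section{Geometry of the pure states}\label{geo}

In this section and the next, $G$ is ancient and finite-step. After
multiplying all vectors by $\sqrt t$ we may take $t=1$. The radius of the
ball plays no role, and the scaling is undone in a cascade by rescaling
$\sqrt{q_0}$, $c$ and $v$ together, which preserves balance.

\subsection{The past of the field and a maximum principle}

Let $\mathcal Q$ be the set of values of $q_{12}$. It is the same for all
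the $G^{(k)}$, because $\Phi_1$ does not change the support. Let $X$ be the
support of $G$ and $\bar X$ its weak closure, which is weakly compact.
Passing to the limit in one variable at a time, we get
$y\cdot z\in\mathcal Q$ for all $y,z\in\bar X$, including $y=z$. Thus the
distances in $\bar X$ take finitely many values. It follows that $\bar X$
is countable, that each $a\in X$ is an atom of $G$, which we call a
\emph{state}, and that
\begin{equation}\label{drop}
\begin{array}{c}
\text{a weak limit of distinct points of $\bar X$ of equal norm}\\
\text{has strictly smaller norm.}
\end{array}
\end{equation}

After one application of $\Phi_1$ the weights are almost surely distinct,
so the states can be named by their ranks. Kolmogorov's extension theorem
then gives measures $G_k$, $k\le0$, on a common set $X$, and fields
$\eta_k$ on the linear span of $\bar X$, such that $G_k$ has the law of
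$G^{(-k)}$ and
$$
G_k(a)\propto G_{k-1}(a)\exp\big(\eta_k(a)-|a|^2/2\big).
$$
Let $\F_{-T}$ be the history up to time $-T$, with the states named by
their ranks at that time. Given $\F_{-T}$, the set $X$ is known, and
$\eta_{-T+1},\dots,\eta_0$ are independent copies of $\eta$. The
\emph{velocity} of a vector $u$ in the span of $\bar X$ is
$$
v(u)=\lim_{T\to\infty}\frac1T\sum_{-T<k\le0}\eta_k(u),
$$
when the limit exists. It is linear in $u$, and it is determined by
$\F_{-T}$ for every $T$.

A \emph{rule} assigns to $X$ and a state $a\in X$ a finite subset of the
span of $\bar X$. It must be measurable, commute with isometries, and
ignore the weights. We say that the vectors of this subset are \emph{tied}
to $a$. Only countably many rules will be used.

\begin{lemma}\label{max}
Almost surely, every $u$ tied to a state $a$ has a finite velocity. If the
function $b\mapsto u\cdot b$ is not constant on $X$ and attains its maximum
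at $a$, then $v(u)>0$.
\end{lemma}
{\bf Proof} Fix a rule. We may suppose that its sets are non-empty and lie
in the unit ball. Sample $a$ from $G_0$, and then $u$ uniformly among the
vectors that the rule ties to $a$. Given $\F_{-T}$, $a$ and $u$, the last
$T$ fields have a density proportional to $G_0(a)$ with respect to their
Gaussian law. This density depends only on their sum. Hence the sequence
$(\eta_k(u))_{k\le0}$ is exchangeable. It is integrable by the
Cauchy-Schwarz inequality, since the normalization in one step of $\Phi_1$
has bounded negative moments by Jensen's inequality. So $v(u)$ exists
almost surely and in $L^1$.

Let $\Psi$ be the indicator of the event that $v(u)\le0$ and that
$b\mapsto u\cdot b$ is non-constant and maximal at $a$. For every $T$, it
is determined by $\F_{-T}$, $a$ and $u$. Thus $\E[\Psi\eta_k(u)]$ does not
depend on $k$, and Gaussian integration by parts in $\eta_0$ gives
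\begin{equation}\label{ibp}
\E[\Psi v(u)]=\E[\Psi\eta_0(u)]
=\E\Big[\Psi\sum_{b\in X}G_0(b)\,u\cdot(a-b)\Big].
\end{equation}
The left side is at most zero, and the sum on the right is positive when
$\Psi=1$. So $\Psi=0$ almost surely. Every pair $(a,u)$ is sampled with
positive probability, and the claim follows. $\Box$

\subsection{The orthogonal modes}

\begin{theorem}\label{modes}
Let $G$ be ancient and finite-step. There are a finite set
$A\subset[0,\infty)$ and an integer $r$ such that, almost surely, $X$
determines a vector $y_0\in\bar X$ and an orthonormal family of modes
$e_\alpha\perp y_0$ with the following properties.
\begin{itemize}
\item[(i)] Each state has the form $a=y_0+\sum_\alpha a_\alpha e_\alpha$,
with $a_\alpha\in A$. Its support $\supp a=\{\alpha:a_\alpha>0\}$ has at
most $r$ elements, and each mode lies in some support.
\item[(ii)] Each mode has a velocity $v_\alpha=v(e_\alpha)\in(0,\infty)$.
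\item[(iii)] Let $\bar\alpha$ be the intersection of the supports that
contain $\alpha$. The relation $\gamma\in\bar\alpha$ is a partial order.
\item[(iv)] Let $D$ be a finite set of modes. Some support avoids $D$. For
each $\alpha$, some support contains $\alpha$ and avoids
$D\setminus\bar\alpha$.
\end{itemize}
\end{theorem}
{\bf Proof} Split $\bar X$ into layers $X_0,X_1,\dots$ of constant,
increasing norm. There are at most $|\mathcal Q|$ layers.

\emph{The lowest layer.} By (\ref{drop}) and compactness, $X_0$ is finite.
So for $y\in X_0$ we can tie both $y$ and $-y$ to every state. If
$y\cdot b$ were not constant on $X$, Lemma \ref{max} would give both
$v(y)>0$ and $v(-y)>0$. Therefore $y\cdot z=|y|^2$ for all $z\in\bar X$,
and $X_0$ is a single point $y_0$. Put $q_0=|y_0|^2$.

From now on we subtract $y_0$ from all vectors. This lowers all scalar
products by $q_0$ and does not affect the evolution of the weights. We now
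have $0\in\bar X$. For $u$ in the span of $\bar X$, the function
$b\mapsto u\cdot b$ takes finitely many values on $X$, and so zero is one
of them.

\emph{A criterion for dimension one.} Let $U$ be a set of non-zero vectors
in the span of $\bar X$. Suppose that every integer combination $u$ of
vectors of $U$ is tied to every state not orthogonal to $u$. If
$u\cdot b>0$ for some state $b$, Lemma \ref{max} applied at a maximizer
gives $v(u)>0$. Since $v(-u)=-v(u)$, the function $u\cdot b$ cannot take
both signs. By density the same holds for real combinations.

If $U$ spanned at least a plane, two states would have linearly independent
projections on that plane, and some $u$ would take both signs. So $U$ spans
a line. This line contains a unit vector $e$ with $e\cdot b\ge0$ on $X$ and
$v(e)>0$.

\emph{Construction of the modes.} Suppose that we have an orthonormal basis
of modes for the closed span of $X_0\cup\dots\cup X_{k-1}$, and that their
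scalar products with $\bar X$ lie in a deterministic finite set. By
Bessel's inequality, each point of $\bar X$ has a bounded number of
non-zero coefficients on these modes. For $y\in X_k$ put
$$
y'=y-\sum_\alpha(y\cdot e_\alpha)e_\alpha .
$$
The numbers $y'\cdot z$, $z\in\bar X$, lie in a deterministic finite set.
By (\ref{drop}), $y'$ tends weakly to zero along every sequence of distinct
$y\in X_k$. Hence for each $z\in\bar X$ only finitely many $y\in X_k$ have
$y'\cdot z\ne0$.

Join two non-zero vectors $y'$, $z'$ when $y'\cdot z'=y'\cdot z\ne0$. This
graph is locally finite, and each state $a$ is orthogonal to all but
finitely many vertices. For each $m$, tie to $a$ the combinations, with
integer coefficients of size at most $m$, of the vertices within distance
$m$ of those not orthogonal to $a$. Every connected component now satisfies
the criterion and provides one new mode $e=\pm y'/|y'|$. Different
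components are orthogonal. Since $|y'|^2=y'\cdot y$, the numbers $e\cdot z$
again lie in a deterministic finite set. This completes the induction and
proves (i) and (ii).

\emph{The order.} Reflexivity and transitivity are clear. If two distinct
modes belonged to the same supports, the pair would satisfy the criterion,
because we can tie to each state the integer combinations of its own modes.
This is impossible, and (iii) follows.

\emph{Avoiding a finite set.} The first claim in (iv) follows from
$0\in\bar X$. Suppose the second fails. Then some finite set meets all the
sets $\supp b\setminus\bar\alpha$ with $\alpha\in\supp b$. Let $m\ge1$ be
the least size of such a transversal. Every transversal of size $m$ can be
built by repeatedly choosing an element from the first set not yet met, so
there are at most $r^m$ of them. Their union $D_\alpha$ is finite,
non-empty, disjoint from $\bar\alpha$, and determined by $X$ and $\alpha$.

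Tie the vectors $-e_\gamma$, $\gamma\in D_\alpha$, to each state containing
$\alpha$, and fix such a $\gamma$. Since $\gamma\notin\bar\alpha$, some
state contains $\alpha$ but not $\gamma$. The non-constant function
$-e_\gamma\cdot b$ is maximal at that state. Lemma \ref{max} gives
$v_\gamma<0$, contrary to (ii). $\Box$

\section{The law of the weights}\label{law}

\begin{theorem}\label{main}
A finite-step overlap structure is ancient if and only if it is a Poisson
cascade.
\end{theorem}
One direction is Proposition \ref{evolve}. The other needs two lemmas,
which show that the remote past predicts the energy of a sampled mode up to
a bounded error.

\subsection{Locating the energies of the modes}

We write $\E_T$ and $\PP_T$ for conditioning on $\F_{-T}$. Under $\PP_T$
the energies $\xi_\alpha=\sum_{-T<k\le0}\eta_k(e_\alpha)$ are independent
$\mathcal N(0,T)$ variables. Put
$$
W_\xi(a)=G_{-T}(a)\exp\Big(\sum_{\alpha\in\supp a}a_\alpha\xi_\alpha
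-T|a|^2/2\Big),\qquad Z(\xi)=\sum_{a\in X}W_\xi(a).
$$
Then $G_0=W_\xi/Z(\xi)$, and the law of $G_0$ does not depend on $T$. By
Theorem \ref{modes}, $W_\xi(a)$ and $Z(\xi)$ are non-decreasing in each
energy. We allow the energy $-\infty$, which deletes the states containing
that mode.

For positive random variables depending on $T$, we write $R\lesssim R'$ if
$$
\lim_{L\to\infty}\limsup_{T\to\infty}\PP(R>LR')=0,
$$
and $R\asymp R'$ if also $R'\lesssim R$. A statement about modes holds
\emph{on the sample} if it holds simultaneously for all
$\alpha\in\supp a$, with $a$ sampled from $G_0$. For example,
$\xi_\alpha/T\to v_\alpha\in(0,\infty)$ on the sample.

Let $\xi'$ be a conditionally independent copy of $\xi$, and toss an
independent fair coin for each mode. Define
$$
(\zeta_\alpha,\theta_\alpha)=
\begin{cases}(\xi_\alpha,-\infty)&\text{on heads},\\
(\xi'_\alpha,\xi'_\alpha)&\text{on tails}.\end{cases}
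$$
Under $\PP_T$, the family $\theta$ has i.i.d.\ coordinates and is
independent of $\xi$. Let $\bar Z$ be a median of $Z(\xi)$ under $\PP_T$.

\begin{lemma}\label{tightZ}
We have $Z(\xi)\asymp Z(\zeta)\asymp\bar Z$.
\end{lemma}
{\bf Proof} Fix $k$. By Theorem \ref{modes} (iv) there are $k$ states with
pairwise disjoint supports, where a state with empty support may be
repeated. With probability tending to one as $\delta\to0$, they can be
chosen with $G_0$-weights at least $\delta$. With conditional probability
at least $1-(1-2^{-r})^k$, one of them has only heads on its support, and
then $Z(\zeta)\ge\delta Z(\xi)$. Letting $\delta\to0$ and then
$k\to\infty$, we get $Z(\xi)\lesssim Z(\zeta)$.

The pairs $(\xi,\zeta)$, $(\zeta,\xi)$ and $(\xi',\zeta)$ have the same
law under $\PP_T$. Hence $Z(\xi)\asymp Z(\zeta)\asymp Z(\xi')$. Since
$Z(\xi')$ is conditionally independent of $Z(\xi)$ and falls on each side
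of $\bar Z$ with probability at least $1/2$, the claim follows. $\Box$

\medskip
Let $\varphi_T(s)=-\log\PP(\mathcal N(0,T)\le s)$. The variables
$Y_\alpha=\varphi_T(\xi_\alpha)$ are independent standard exponentials
under $\PP_T$. For $s/T$ in a compact subset of $(0,\infty)$ and bounded
$u$, the usual Gaussian tail estimate gives, uniformly as $T\to\infty$,
\begin{equation}\label{tail}
\varphi_T(s)\sim\PP(\mathcal N(0,T)>s)\to0,\qquad
\frac{\varphi_T(s+u)}{\varphi_T(s)}\sim e^{-us/T}.
\end{equation}

\begin{lemma}\label{key}
There are $\F_{-T}$-measurable numbers $\pi_\alpha>0$ such that
\begin{equation}\label{sum}
\sum_\alpha\prod_{\gamma\in\bar\alpha}\pi_\gamma\le r,
\end{equation}
and $Y_\alpha\asymp\pi_\alpha$ on the sample.
\end{lemma}
{\bf Proof} Let $m_\alpha(\theta)$ be the fraction of $Z(\theta)$ that
comes from states containing $\alpha$, with $m_\alpha(\theta)=0$ if
$Z(\theta)=0$. Put $p_\alpha=\E_Tm_\alpha(\theta)>0$. Define $\pi_\alpha$,
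by induction on $|\bar\alpha|$, through
$$
\prod_{\gamma\in\bar\alpha}\pi_\gamma=p_\alpha .
$$
A state has at most $r$ modes, so (\ref{sum}) holds.

For $s\in\R^{\bar\alpha}$, let $\theta[s]$ and $\xi'[s]$ be obtained by
replacing the energies on $\bar\alpha$ with $s$. Put
$g_\alpha(s)=\E_Tm_\alpha(\theta[s])$. The main point is that
\begin{equation}\label{plant}
1\lesssim g_\alpha(\xi|_{\bar\alpha})\quad\text{on the sample}.
\end{equation}
To prove it, define for constants $K,L\ge1$
\begin{align*}
P^+_\alpha(s)&=\PP_T\big(W_{\xi'[s]}(b)\ge\bar Z/L
\text{ for some state $b$ containing }\alpha\big),\\
P^-_\alpha(s)&=\PP_T\big(Z(\theta[s])>K\bar Z\big).
\end{align*}
A state that realizes the first event has only tails on its support with
probability at least $2^{-r}$. Therefore
\begin{equation}\label{g}
g_\alpha\ge\frac{2^{-r}P^+_\alpha-P^-_\alpha}{KL}.
\end{equation}

Fix $\varepsilon>0$. For $\alpha\in\supp a$, let $E_{a,\alpha}$ be the
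event that some state $b$ satisfies $\supp b\cap\supp a=\bar\alpha$ and
$W_\xi(b)\ge\bar Z/L$. By Theorem \ref{modes} (iv) and Lemma \ref{tightZ},
we can choose $L$ so that, for large $T$, these events hold on the sample
with probability at least $1-\varepsilon$.

Condition on $\F_{-T}$ and on the energies in $\supp a$. The event
$E_{a,\alpha}$ is increasing in the other energies and has conditional
probability at most $P^+_\alpha(\xi|_{\bar\alpha})$. The weight
$G_0(a)=W_\xi(a)/Z(\xi)$ is decreasing in them. Harris' inequality gives
$$
\E\sum_aG_0(a)\sum_{\alpha\in\supp a}1_{E_{a,\alpha}}
1\{P^+_\alpha(\xi|_{\bar\alpha})<\varepsilon/r\}\le\varepsilon .
$$
So $P^+_\alpha(\xi|_{\bar\alpha})\ge\varepsilon/r$ on the sample, with
probability at least $1-2\varepsilon$.

Next, if all the coins on $\bar\alpha$ show heads, then
$\theta[\xi|_{\bar\alpha}]\le\zeta$ coordinatewise. Under $\PP_T$ these
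coins are independent of $\xi$ and of $\theta$ outside $\bar\alpha$. Hence
$$
\E\sum_aG_0(a)\sum_{\alpha\in\supp a}P^-_\alpha(\xi|_{\bar\alpha})
\le r2^r\,\PP\big(Z(\zeta)>K\bar Z\big).
$$
By Lemma \ref{tightZ} and Markov's inequality we can choose $K$ so that,
for large $T$, $P^-_\alpha(\xi|_{\bar\alpha})\le2^{-r-1}\varepsilon/r$ on
the sample with probability at least $1-\varepsilon$. Together with
(\ref{g}), this proves (\ref{plant}).

Raising the coordinates of $s$ by at most one changes $g_\alpha(s)$ by a
bounded factor. Restrict the expectation that defines $p_\alpha$ to
$\theta_\gamma\in[s_\gamma,s_\gamma+1]$, $\gamma\in\bar\alpha$. For a
constant $c_0>0$ and every $s$, we obtain
$$
p_\alpha\ge c_0\,g_\alpha(s)\prod_{\gamma\in\bar\alpha}
\PP\big(\mathcal N(0,T)\in[s_\gamma,s_\gamma+1]\big).
$$
Take $s=\xi|_{\bar\alpha}$. Then (\ref{tail}) and (\ref{plant}) give
\begin{equation}\label{product}
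\prod_{\gamma\in\bar\alpha}Y_\gamma/\pi_\gamma\lesssim1
\quad\text{on the sample}.
\end{equation}

We finish by induction on $|\bar\alpha|$. If $Y_\gamma\asymp\pi_\gamma$ for
$\gamma\in\bar\alpha\setminus\{\alpha\}$, then (\ref{product}) gives
$Y_\alpha\lesssim\pi_\alpha$. The reverse bound follows from (\ref{sum}),
because for $L\ge1$ and $\delta>0$
$$
\PP\big(\exists\alpha:\ Y_\alpha\le\delta\pi_\alpha,\
Y_\gamma\le L\pi_\gamma\text{ for all }
\gamma\in\bar\alpha\setminus\{\alpha\}\big)\le rL^r\delta.\qquad\Box
$$

\subsection{Convergence to the cascade}

{\bf Proof of Theorem \ref{main}} For each $T$ we build the energies from
the points $\Gamma$, and then we let $T\to\infty$.

\emph{The coupling.} Call $\alpha^-=\bar\alpha\setminus\{\alpha\}$ the
parent set of $\alpha$. For a finite set $B$ of modes put
$\Lambda_B=\sum_{\alpha:\,\alpha^-=B}\pi_\alpha$. By (\ref{sum}),
\begin{equation}\label{lambda}
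\sum_B\Lambda_B\prod_{\gamma\in B}\pi_\gamma\le r,
\end{equation}
so each $\Lambda_B$ is finite.

Given $\F_{-T}$, we attach to each node a random label $\iota(n)$,
recursively and independently of $\Gamma$. Suppose that $\iota$ maps the
closed set $S$ bijectively onto a set $B$ of modes with $\Lambda_B>0$. Then
the labels in the family $S$ are i.i.d., and equal $\alpha$ with
probability $\pi_\alpha/\Lambda_B$ when $\alpha^-=B$. Otherwise the labels
in the family $S$ are blank. The law of $\iota$ is invariant under
relabelings.

By induction on $|\bar\alpha|$, let $n(\alpha)$ be the first node with
label $\alpha$ in the family $n(\alpha^-)$. The map $\alpha\mapsto n(\alpha)$
is injective, and it sends parent sets and supports of states to closed
sets. By the coloring theorem, applied in order of increasing
$|\alpha^-|$, the variables
\begin{equation}\label{couple}
Y_\alpha=\frac{\pi_\alpha}{\Lambda_{\alpha^-}}\,\Gamma_{n(\alpha)}
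\end{equation}
are independent standard exponentials given $\F_{-T}$. We may therefore
define $\xi_\alpha=\varphi_T^{-1}(Y_\alpha)$ by (\ref{couple}).

Each state $a$ corresponds to the vector $c(a)\in\mathcal A$ with
coordinates $a_\alpha$ at the nodes $n(\alpha)$ and zero elsewhere. Put
$w_T(c(a))=W_\xi(a)/\bar Z$, and $w_T=0$ on the rest of $\mathcal A$.

Next let $h_\alpha=\varphi_T^{-1}(\pi_\alpha/\Lambda_{\alpha^-})$, which is
the energy that corresponds to $\Gamma_{n(\alpha)}=1$. Define
$$
v^T_n=\max(h_{\iota(n)},0)/T,\qquad
M_T(c)=W_h\Big(\sum_{n\in\supp c}c_ne_{\iota(n)}\Big)\Big/\bar Z .
$$
Here $v_n^T=0$ if the label is blank, and $M_T(c)=0$ unless the labels on
$\supp c$ are distinct modes and the vector in brackets is a state. The
triple $(q_0,v^T,M_T)$ is exchangeable and independent of $\Gamma$.

\emph{No mass escapes.} By (\ref{lambda}), for $L\ge1$,
$$
\PP\big(\exists B:\ \Lambda_B>K,\ Y_\gamma\le L\pi_\gamma
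\text{ for all }\gamma\in B\big)\le rL^r/K .
$$
With Lemma \ref{key} and (\ref{couple}), this gives
$\Gamma_{n(\alpha)}\lesssim1$ on the sample. For each $L$, almost surely
only finitely many closed sets of at most $r$ nodes have all their points
below $L$, and the law of $\Gamma$ does not depend on $T$. Hence, for $a$
sampled from $G_0$, the vector $c(a)$ is tight in the countable set
$\mathcal A$.

It follows that $\Gamma_{n(\alpha)}\asymp1$ on the sample. Since
$\varphi_T(\xi_\alpha)/\varphi_T(h_\alpha)=\Gamma_{n(\alpha)}$, estimate
(\ref{tail}) shows that $\xi_\alpha-h_\alpha$ is tight there. In
particular,
\begin{equation}\label{vel}
v^T_{n(\alpha)}-v_\alpha\to0\quad\text{in probability on the sample}.
\end{equation}

\emph{The form of the weights.} Fix $c\in\mathcal A$ and $L$, and work on
the event that $v_n^T\in[1/L,L]$ for all $n\in\supp c$. By (\ref{tail}),
the labels involved have probabilities $\pi_\alpha/\Lambda_{\alpha^-}$ that
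tend to zero uniformly. Outside an event of vanishing probability, each
node of $\supp c$ is therefore the first with its label in its family. As
$\supp c$ is closed, each of its nodes is then of the form $n(\alpha)$.
Using (\ref{tail}) once more, we get
$\xi_\alpha-h_\alpha=-(\log\Gamma_n)/v_n^T+o(1)$ for $n=n(\alpha)$, and so
\begin{equation}\label{approx}
w_T(c)=(1+o(1))\,M_T(c)\prod_{n\in\supp c}\Gamma_n^{-c_n/v^T_n},
\end{equation}
where $o(1)$ tends to zero in probability.

\emph{The limit.} Regard the coordinates of $v^T$, $M_T$ and $w_T$ as
elements of $[0,\infty]$. Along a subsequence,
$(\Gamma,q_0,v^T,M_T,w_T)$ converges in law to some $(\Gamma,q_0,v,M,w)$.
The triple $(q_0,v,M)$ is exchangeable and independent of $\Gamma$.

By Lemma \ref{tightZ}, $\sum_cw_T(c)\asymp1$. Together with the tightness
of $c(a)$, this shows that $0<\sum_cw(c)<\infty$, and that the normalized
weights $w$ have the same overlap law as $G$ once $q_0$ is added back. By
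(\ref{vel}), $w(c)=0$ unless $0<v_n<\infty$ for all $n\in\supp c$. When
these inequalities hold, (\ref{approx}) gives (\ref{weights}), and in
particular $M(c)<\infty$.

Reset $M(c)=0$ when the inequalities fail, and then reset $v_n=1$ wherever
$v_n\in\{0,\infty\}$. This preserves exchangeability and independence of
$\Gamma$. Now (\ref{weights}) holds for every $c$, so $G$ is a Poisson
cascade. $\Box$

\medskip
By (\ref{vel}), the identity in law just proved respects marks. The mark
$|a|^2-v(a)$ of a state of $G_0$, with $y_0$ subtracted, corresponds to the
mark $\psi(c)$ in the cascade.

\section{Finite systems and stochastic stability}\label{cons}

\subsection{The limits of Gaussian spin glasses}

\begin{theorem}\label{finite}
Consider (\ref{model}) with arbitrary $H_N$ and $t_N\to\infty$. Every
finite-step limit point of $G_N$ is a Poisson cascade. In particular its
overlaps are non-negative.

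Conversely, let $G$ be a Poisson cascade. For every small enough
$\kappa>0$ there are random Ising Hamiltonians $H_N$ and a field
(\ref{field}), with $x_N\to0$ and $Nx_N\to\infty$, whose overlaps converge
in law to $\kappa^2$ times those of $G$.
\end{theorem}
{\bf Proof} The first part follows from Corollary \ref{limits} and Theorem
\ref{main}.

For the converse, take $\kappa$ so small that all the vectors of the
rescaled cascade $\kappa G$ have $\ell^1$ norm less than one. Proposition
\ref{evolve} provides cascades $G^{(k)}$ on these same vectors with
$\Phi_kG^{(k)}=\kappa G$. Let $\epsilon_1,\epsilon_2,\dots$ be independent
sequences of fair signs indexed by $\I\cup\{0\}$, and put
$$
\mu_{N,k}(\sigma)=\sum_aG^{(k)}(a)\prod_{i=1}^N
\frac{1+\sigma_i\,(\epsilon_i\cdot a)}2 .
$$
This probability is strictly positive on $\{-1,+1\}^N$, so it is the Gibbs
measure of a Hamiltonian. By the law of large numbers its overlap structure
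converges to $G^{(k)}$ as $N\to\infty$. Adding the field with $x=k/N$
applies $\Phi_k$, so by continuity the resulting structure converges to
$\kappa G$. It remains to let $k=k_N\to\infty$ slowly enough. $\Box$

\subsection{The stable structures}

\begin{theorem}\label{stable}
A finite-step overlap structure satisfies $\Phi_tG=G$ for one $t>0$ if and
only if it is a balanced Poisson cascade. In that case it does so for all
$t>0$.
\end{theorem}
{\bf Proof} By Proposition \ref{evolve}, only the necessity of balance
needs proof. Take $G^{(k)}=G$ for all $k$. The process of section
\ref{geo} is then stationary and extends to positive times. The mark
$\psi(a)=|a|^2-v(a)$ does not depend on the time from which the velocity is
measured, so $(G_1,\psi)$ has the law of $(G_0,\psi)$.

The marks are determined by $\F_0$. By the remark after Theorem \ref{main}
and by Proposition \ref{evolve}, $(G_1,\psi)$ also has the law of $G_0$
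reweighted by $e^{-\psi/2}$, with the same marks. This reweighting strictly
lowers the mean of $\tanh\psi$, unless $\psi$ is constant on $X$. Taking
expectations, we find that $\psi$ is almost surely constant on $X$. $\Box$

\medskip
The Ghirlanda-Guerra identities for the first power now follow, although
they were never assumed.

\begin{corollary}
Every stable finite-step structure is a mixture of stable structures that
satisfy, for all $s\ge1$ and all bounded functions $F$ of the overlaps of
$s$ replicas,
$$
\langle Fq_{1,s+1}\rangle=\frac1s\langle F\rangle\langle q_{12}\rangle
+\frac1s\sum_{l=2}^s\langle Fq_{1l}\rangle .
$$
\end{corollary}
{\bf Proof} In the stationary process, $\bar q=q_0+\psi$ does not depend on
the state or on time, and it is determined by every $\F_{-T}$. Conditioning
on it preserves stationarity and the law of the fields. So we may assume
that it is deterministic. Repeat the derivation of (\ref{ibp}) with $s$
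sampled states, $u=a^1$ and $\Psi=F$. This gives
$$
\langle Fv(a^1)\rangle=\Big\langle F\Big(\sum_{l=1}^sa^1\cdot a^l
-s\,a^1\cdot a^{s+1}\Big)\Big\rangle .
$$
Insert $v(a^1)=|a^1|^2-\psi$ and add back $q_0$ to obtain
$$
s\langle Fq_{1,s+1}\rangle=\bar q\langle F\rangle
+\sum_{l=2}^s\langle Fq_{1l}\rangle.
$$
The case $s=1$ shows that $\bar q=\langle q_{12}\rangle$. $\Box$

\medskip
In particular the extreme stable laws that are finite-step satisfy these
identities. This is one implication of \cite[Conjecture 2]{ac}, in the
finite-step case.

\section{Conclusions and Outlook}\label{final}

When the overlap takes finitely many values, one Gaussian field forces
orthogonal modes with non-negative coefficients and Poisson energies. It
does not force the modes to form a tree. Poisson cascades are exactly the
laws that remain possible, up to scale for Ising spins, and the balanced
ones are exactly the stable ones.

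Two questions remain open. The first is the classification when the overlap
takes infinitely many values, where our induction on the layers of $\bar X$
is not available. We do not know whether every ancient structure is a limit
of Poisson cascades. The second is to find which Poisson cascades can occur
for a short-range Hamiltonian, since the Hamiltonians in our converse are
not local.

\end{document}
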